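# The Sharp Posterior Width of Parametric Equations under Random Partial Observations

Claude

*Autonomous unpublished manuscript*

We study how much a few measurements can shorten a reduced basis. The prior is the solution manifold of a discretized equation with $d$ parameters. The target is an unknown analytic $k$-parameter part of it, observed through $m$ linear sensors. We assume that the solution is holomorphic in the parameters and that errors are equivalent to a residual which is polynomial in the parameters. Every uniformly well-posed linear problem with affine parameter dependence has these properties.

Without data, accuracy $\epsilon$ may require of order $\log^d(1/\epsilon)$ basis vectors. For each fixed target and $m\le d+k$ Gaussian sensors, we prove that with high probability all states compatible with the data are approximated with $O(\log^s(1/\epsilon))$ vectors, where
$$s=\min(d,\ d+2k-m).$$
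The bound tolerates noise within a polylogarithmic factor of $\epsilon$. Its constant depends neither on the dimension of the discretization nor on the identifiability of the parameters. The exponent is sharp over this class of equations, and the bound fails under holomorphy alone. For one observed state and $m\le d$ prescribed sensors, we obtain the exponent $d-m$ for all data outside a set of small Lebesgue measure.

## 1. Introduction

We consider a parametric partial differential equation
$$\mathrm{PDE}(h,\theta)=0,\qquad \theta\in\Theta_{\rm relax}=[-1,1]^d, \tag{1}$$
whose solution $h(\theta)$ lies in a Hilbert space $\mathcal H$. The physical system visits only an unknown set $\Theta\subseteq\Theta_{\rm relax}$. We seek a small subspace that approximates $\mathcal M=h(\Theta)$. As in the work of Herzet, Héas and Drémeau [1], we have two sources of information:

- *i)* a prior manifold containing $\mathcal M$, here $\mathcal M_{\rm relax}=h(\Theta_{\rm relax})$;
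- *ii)* the readings of $m$ fixed linear sensors on the elements of $\mathcal M$, without the corresponding parameter values.

It is shown in [1] that the best worst-case error is the Kolmogorov width of the *posterior manifold*, which consists of the prior elements that reproduce one of the readings. This width is then estimated after replacing the prior by a neighborhood of an $n$-dimensional space, as in the data assimilation methods of [2, 3]. With such a prior, the posterior width is infinite below dimension $n-m$, so each sensor saves at most one basis vector. Yet the computations of Cui, Marzouk and Willcox [4] suggest that adapting a basis to the data can save much more.

We therefore keep the equation itself as the prior, and ask:

- *i)* By how much do $m$ sensors lower the dimension needed for a given accuracy?
- *ii)* Can this gain be guaranteed from the stability constants of the equation alone?
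- *iii)* What remains true when the sensors are prescribed rather than random?

Under the assumptions of Section 3, the gain is multiplicative. For one observed state, each of the first $d$ random sensors removes a factor $\log(1/\epsilon)$ from the worst-case dimension. For a $k$-parameter target, the first $2k$ Gaussian sensors may leave the exponent unchanged. Each of the next $d-k$ lowers it by one.

A dimension count does not give this answer. Pairs of prior and target parameters with equal readings satisfy $m$ equations in $d+k$ unknowns, which suggests the exponent $d+k-m$. However, the number of branches of this set can grow with the accuracy at which the equation is resolved. We show that the residual of the equation limits this effect to a factor $\log^k(1/\epsilon)$, and that this factor can occur.

Widths of holomorphic solution manifolds without data have been studied extensively; see [5] and, recently, [6]. Cohen, Dahmen, Mula and Nichols [7] use the equation as a prior, together with the equivalence between error and residual. Their benchmark is the diameter of the set of states sharing one reading, which need not be small when $m<d$. Identifiability from finitely many random measurements is treated in [8], local recovery from the minimal number of measurements in [9], and stability of generic projections in [10]. These works concern situations in which the state can be recovered. Our main concern is the situation in which it cannot, where we know of no earlier uniform bound with a reduced exponent.

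The proofs borrow from complex analysis. Counting dimensions through a pointwise bound on a weighted Bergman kernel follows Berndtsson [11]. Bandtlow and Nivoche [12] use such kernels to study widths of holomorphic functions. Binyamini and Novikov [13] control interpolation on an analytic set by its volume, through Weierstrass division; this is the closest predecessor of our Lemma 1. Our integrations by parts are those of Chern, Levine and Nirenberg [14]. Their use for random equations is familiar from value distribution theory [15, 16].

Section 2 fixes the notation and Section 3 the assumptions. The results are stated and discussed in Section 4, and proved in Sections 5 and 6. Two technical steps are given in Appendix A.

## 2. Notational Conventions

The space $\mathcal H$ is real and finite-dimensional, for instance a finite element space. No constant depends on its dimension. Linear maps are extended to the complexification $\mathcal H_{\mathbb C}$, and $B_\epsilon$ is the closed ball of radius $\epsilon$ in $\mathcal H$.

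For $\mathcal X\subseteq\mathcal H$, we write $\kappa_i(\mathcal X)$ for the Kolmogorov $i$-width and
$$n_\epsilon(\mathcal X)\triangleq\min\Big\{\dim S:\ \operatorname{dist}(h,S)\le\epsilon\ \text{ for all }h\in\mathcal X\Big\},$$
where $S$ ranges over linear subspaces. Throughout, $0<\epsilon\le1/3$ and $L\triangleq\log(1/\epsilon)>1$.

For $0<\beta\le1$, the Bernstein ellipse is $E_\beta=\{\cos z:|\operatorname{Im}z|<\beta\}$. In $D$ variables we use the periodic tube
$$Z_\beta=\{z=x+iy\in(\mathbb C/2\pi\mathbb Z)^D:\ \|y\|_\infty<\beta\}.$$

We set $dd^c=\frac i2\partial\bar\partial$ and $\omega=\sum_q dx_q\wedge dy_q$. A smooth real function $u$ is plurisubharmonic (psh) if $dd^cu\ge0$. An example is $\log(\eta^2+\|F\|^2)$, with $F$ holomorphic and $\eta>0$. A product of $D$ nonnegative $(1,1)$-forms is a nonnegative measure, and it is monotone in each factor.

The letters $C$ and $c$ denote positive constants which may change from line to line. They depend only on the quantities $d,\beta,p,\lambda,a$ introduced next.

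## 3. The Equation as a Prior

### 3.1 Prior and Target Manifolds

We use three assumptions.

**(A1)** The map $h:E_\beta^d\to\mathcal H_{\mathbb C}$ is holomorphic, real on $[-1,1]^d$, and satisfies $\|h\|\le1$.

**(A2)** There is a holomorphic map $R$ from $\mathbb C^d\times E_\beta^d$ to a Hilbert space, polynomial of degree at most $p$ in its first argument, such that for some $\gamma\ge1$
$$\gamma^{-1}\|h(\theta)-h(\tilde\theta)\|\le\|R(\theta,\tilde\theta)\|\le\|h(\theta)-h(\tilde\theta)\|,\qquad\theta,\tilde\theta\in E_\beta^d .$$

**(A3)** For some $0\le k\le d$, we have $\Theta\subseteq\tau([-1,1]^k)\subseteq[-1,1]^d$, where $\tau:E_\beta^k\to E_\beta^d$ is holomorphic.

In applications, $R(\theta,\tilde\theta)$ is a multiple of $\mathrm{PDE}(h(\tilde\theta),\theta)$. Thus (A2) is the usual residual error estimate, required for complex parameters. The map $\tau$ need not be known. Any affine map between the two cubes is admissible, since $E_\beta$ is convex and symmetric. The case $k=0$ is that of one observed state.

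**Example.** Let (1) read $A(\theta)h=f(\theta)$, with $A$ and $f$ affine. Suppose that $\|A(\theta)\|\le1$ and $\|A(\theta)^{-1}\|\le\gamma_0$ on the real cube. The linear part of $A$ equals $(A(\theta)-A(-\theta))/2$, so its norm is at most one there. Every point of $E_\beta$ is within $2\beta$ of $[-1,1]$. Passing to $E_\beta^d$ therefore perturbs $A$ by at most $4\beta$.

With $\beta=1/(8\gamma_0)$, we get $\|A\|\le3/2$ and $\|A^{-1}\|\le2\gamma_0$ on $E_\beta^d$. After scaling $f$, assumptions (A1) and (A2) hold with
$$R(\theta,\tilde\theta)=\tfrac23\big(A(\theta)h(\tilde\theta)-f(\theta)\big),\qquad p=1,\qquad\gamma=3\gamma_0 .$$
Neither coercivity nor smoothness in space is required. The thermal block of [1, Setup 1] is of this type, with $d=4$ and $k=2$.

One may also add a real quadratic term in $h$. Suppose that its Lipschitz constant on the complex unit ball and $\sup_{E_\beta^d}\|f\|$ are both at most $1/(4\gamma_0)$. The contraction principle then gives (A1), and (A2) holds with $\gamma=8\gamma_0$. This covers steady Navier–Stokes problems with small data and affine parameter dependence. $\square$

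### 3.2 Sensors and Posterior Manifold

The sensors $\ell_1,\dots,\ell_m$ are independent random linear functionals on $\mathcal H$. For some $\lambda\ge1$ and $0<a\le1$, we assume:

**(A4)** For all $j$, all $t>0$, and all $g=h(\theta)-h(\tilde\theta)$ with $\theta,\tilde\theta\in E_\beta^d$,
$$\mathbb E|\ell_j(g)|^2\le\lambda^2\|g\|^2,\qquad\mathbb P\big(|\ell_j(g)|<t\|g\|\big)\le\lambda t^a .$$

*Gaussian sensors* are inner products with independent standard Gaussian vectors. They span a uniformly distributed observation subspace, as in [1, Setup 1]. They always satisfy (A4) with $\lambda=2$ and $a=1$, because the real or imaginary part of $g$ has norm at least $\|g\|/\sqrt2$. For other sensors, (A4) must be checked case by case.

The posterior manifold at noise level $\eta\ge0$ is
$$\mathcal M_{\rm post}(\eta)\triangleq\big\{h\in\mathcal M_{\rm relax}:\ \exists\,\tilde h\in\mathcal M,\ \max_j|\ell_j(h-\tilde h)|\le\eta\big\}. \tag{2}$$
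For $\eta=0$, this is the set introduced in [1]. If the readings carry errors of size at most $\eta/2$, the prior elements compatible with them form a set between $\mathcal M$ and $\mathcal M_{\rm post}(\eta)$.

## 4. Theoretical Analysis

Assumptions (A1) and (A3) give the classical bounds
$$n_{\epsilon/2}(\mathcal M_{\rm relax})\le CL^d,\qquad n_{\epsilon/2}(\mathcal M)\le CL^k. \tag{3}$$
Our main result describes the passage from the first bound to the second. For $1\le m\le d+k$, define
$$s\triangleq\min(d,\ d+2k-m).$$

**Theorem 1.** *Assume (A1)–(A4), with $\Theta$ fixed before the sensors are drawn.*

*i) Let $1\le m\le d+k$, $0<\delta<1$ and $0\le\eta\le\epsilon(\delta L^{-m})^{1/a}$. With probability at least $1-\delta$,*
$$n_\epsilon(\mathcal M_{\rm post}(\eta))\le C\log^m(3\gamma/\delta)\,L^s .$$

*ii) Let $m\ge d+k+1$ and $0<\eta\le\epsilon$. Then $\mathcal M_{\rm post}(\eta)\subseteq\mathcal M+B_\epsilon$, except with probability at most*
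$$C(\eta/\epsilon)^a\log^{d+k}(3\gamma)\,\log^{d+2k}(1/\eta).$$
*When this inclusion holds, $\kappa_i(\mathcal M_{\rm post}(\eta))\le\kappa_i(\mathcal M)+\epsilon$ for every $i$.*

The second result concerns prescribed sensors. After normalization, it applies to point values, local averages and nonlinear holomorphic observables.

**Theorem 2.** *Assume (A1). Let $1\le m\le d$, and let $f_1,\dots,f_m$ be holomorphic on $E_\beta^d$ with $|f_j|\le1$. Let $0<\delta<1$ and $0\le\eta\le\epsilon\delta L^{-m}$. For all data $b\in[-1,1]^m$ outside a set of normalized Lebesgue measure at most $\delta$,*
$$n_\epsilon\big(\{h(\theta):\theta\in[-1,1]^d,\ \max_j|f_j(\theta)-b_j|\le\eta\}\big)\le C\log^m(3/\delta)\,L^{d-m}.$$
*Here $C$ depends only on $d$ and $\beta$.*

For the lower bounds, we call *elementary* a matrix equation $(I-B(\theta))h=f(\theta)$ with $B$ linear, $f$ affine, and $\|B\|\le1/4$, $\|h\|\le1$ on $E_1^d$. Such an equation satisfies (A1) and (A2) with $\beta=p=1$ and $\gamma=2$.

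**Theorem 3.** *There are $c,\epsilon_0>0$, depending only on $d$, such that the following hold for each $\epsilon\le\epsilon_0$.*

*i) Let $0\le k\le d$, $1\le m\le d+k$ and $\Theta=[-1,1]^k\times\{0\}$. For some elementary equation, Gaussian sensors give $n_\epsilon(\mathcal M_{\rm post}(0))\ge cL^s$ with probability at least $0.99$.*

*ii) For some elementary equation, every continuous map $[-1,1]^d\to\mathbb R^m$ with $1\le m\le d$ has a level set $X$ such that $n_\epsilon(h(X))\ge cL^{d-m}$.*

*iii) There are a map satisfying (A1) with $\beta=1$ and a one-point target for which $m=d$ Gaussian sensors give $n_\epsilon(\mathcal M_{\rm post}(0))\ge cL^d$ with probability at least $0.99$.*

For Gaussian sensors, the results can be summarized as follows.

| Number of sensors | Worst-case behavior of the posterior |
|---|---|
| $m\le2k$ | dimension of order $L^d$, as without data |
| $2k\le m\le d+k$ | dimension of order $L^{d+2k-m}$ |
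| $m>d+k$ | widths within $\epsilon$ of those of $\mathcal M$, for small noise |

Let us comment on these statements.

*Role of the equation.* Take $k=0$ and $m=d$. Under (A2), the posterior dimension is bounded independently of $\epsilon$. Under (A1) alone, it can be of order $L^d$. Thus the gain cannot be seen from holomorphy alone, which is the usual basis of width estimates.

*Prescribed sensors.* Suppose that the attainable data fill a fraction $\sigma>0$ of $[-1,1]^m$. Theorem 2 with $\delta=\sigma/100$ covers 99 percent of them by volume, at the price of a factor $\log^m(300/\sigma)$. This matters in ill-conditioned inverse problems, where $\sigma$ is very small. By Theorem 3 ii), no sensor design achieves an exponent below $d-m$ for all data and all equations in the class.

*The greedy procedure.* For a compact set $\mathcal X$ in the unit ball, the greedy error after $2n$ steps is at most $(2\kappa_n(\mathcal X))^{1/2}$ [17, Corollary 3.3]. Suppose that $\Theta$ is compact, and apply Theorem 1 i) at accuracy $\epsilon^2/2$. The greedy procedure of [1], run over all of $\mathcal M_{\rm post}(0)$, then reaches accuracy $\epsilon$ within $C\log^m(3\gamma/\delta)L^s$ steps, with probability at least $1-\delta$.

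*Scope.* The constants grow with $d$, so the results concern high accuracy with a fixed number of parameters. Theorem 1 holds for each target, rather than simultaneously for all targets. The examples in Theorem 3 depend on $\epsilon$. They prove sharpness over the class, and a particular PDE may behave better. We make no claim about the cost of searching the posterior.

## 5. Proof of Theorems 1 and 2

We first bound the posterior dimension by a volume in complex parameter space. We then replace the random sensors in this volume, one at a time, by a deterministic function. Finally, we use the residual to estimate the resulting integral. In this section, $1\le D\le2d$ and $m\le D+1$.

### 5.1 From Widths to Volumes

Let $r:Z_\beta\to\mathcal H_{\mathbb C}$ be holomorphic, real at real points, and bounded in norm by $2$. Let $F_1,\dots,F_m$ be holomorphic functions on $Z_\beta$, and let $\eta>0$. Define
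$$u_j=\log(\eta^2+|F_j|^2),\qquad\alpha_j=dd^cu_j,\qquad X=\{x\text{ real}:|F_j(x)|\le\eta\text{ for all }j\},$$
and
$$\varpi=\min\Big(1,\ \epsilon^{-2}\|r\|^2\prod_j\big(1+|F_j|^2/\eta^2\big)^{-1}\Big).$$

**Lemma 1.** *With this notation,*
$$n_{\epsilon/2}(r(X))\le C\int_{Z_{\beta/2}}\varpi\,\Big(L\omega+\sum_j\alpha_j\Big)^D. \tag{4}$$

*Proof:* Set $\Lambda=32L/\beta^2$ and
$$w=e^{-\Lambda|y|^2}\prod_j(1+|F_j|^2/\eta^2)^{-1},\qquad dV=\Big(\Lambda\omega+\sum_j\alpha_j\Big)^D .$$
In Appendix A.1 we show that every holomorphic function $g$ on $Z_\beta$ satisfies
$$|g(z)|^2w(z)\le C_1\int_{Z_{\beta/2}}|g|^2w\,dV,\qquad z\in Z_{\beta/4}, \tag{5}$$
where $C_1$ depends only on $D$.

Consider the Hermitian operator $\Gamma=\int_{Z_{\beta/2}}rr^*w\,dV$. Applying (5) to $g=\xi^*r$ for each $\xi\in\mathcal H_{\mathbb C}$ gives
$$w(z)\,r(z)r(z)^*\preceq C_1\Gamma,\qquad z\in Z_{\beta/4}. \tag{6}$$

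Let $t=\epsilon^2/(2^{m+2}C_1)$, and let $S$ be spanned by the eigenvectors of $\Gamma$ with eigenvalue greater than $t$. On $X$ we have $w\ge2^{-m}$. By (6), $|\xi^*r|\le\epsilon/2$ on $X$ for every unit vector $\xi\perp S$. Hence $r(X)$ lies within $\epsilon/2$ of $S$. Since $r(X)$ is real, the real parts of the elements of $S$ approximate it equally well. They form a real space of dimension at most $2\dim_{\mathbb C}S$.

It remains to count eigenvalues:
$$\dim_{\mathbb C}S\le2\operatorname{tr}\big(\Gamma(\Gamma+t)^{-1}\big)=2\int_{Z_{\beta/2}}w\,r^*(\Gamma+t)^{-1}r\,dV .$$
The integrand is at most $w\|r\|^2/t$ everywhere. On $Z_{\beta/4}$ it is also at most $C_1$, by (6). Outside $Z_{\beta/4}$ we have $w\le e^{-\Lambda\beta^2/16}=\epsilon^2$, so it is again bounded by a constant. It is therefore at most $C\varpi$, which proves (4). $\square$

With $m=0$, the lemma gives (3), on taking $r=h\circ\cos$ or $r=h\circ\tau\circ\cos$. The second bound in (3) is trivial when $k=0$.

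### 5.2 Replacing the Sensors

Let $v$ be a deterministic smooth psh function on $Z_\beta$. Write
$$\Omega=dd^cv+\omega,\qquad\mathcal V=\int_{Z_{3\beta/4}}\Omega^D,\qquad\alpha_J=\bigwedge_{j\in J}\alpha_j .$$
From now on the $F_j$ are random and independent, and $r$ is deterministic. We denote by $\|\cdot\|_{L^q}$ the norm of a random variable.

**Lemma 2.** *Let $q,K\ge1$, and suppose that $\|u_j(z)-v(z)\|_{L^q}\le K$ for all $j$ and all $z\in Z_\beta$. If $|J|\le D$, then*
$$\Big\|\int_{Z_{\beta/2}}\alpha_J\wedge\omega^{D-|J|}\Big\|_{L^q}\le(CK)^{|J|}\,\mathcal V .$$

*Proof:* Put $\beta_i=3\beta/4-i\beta/(4D)$ and
$$I_J=\int_{Z_{\beta_{|J|}}}\alpha_J\wedge\Omega^{D-|J|}.$$
Then $I_\emptyset=\mathcal V$, and $I_J$ dominates the integral in the statement.

Fix $j\in J$ and let $J'=J\setminus\{j\}$. The form $\Xi=\alpha_{J'}\wedge\Omega^{D-|J|}$ is closed and independent of $F_j$. Choose a smooth cutoff $0\le\chi\le1$ that equals one on $Z_{\beta_{|J|}}$, has compact support in $Z_{\beta_{|J'|}}$, and satisfies $-C\omega\le dd^c\chi\le C\omega$. By Stokes' formula,
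$$
\begin{aligned}
I_J\le\int\chi\,\alpha_j\wedge\Xi
&=\int\chi\,dd^cv\wedge\Xi+\int(u_j-v)\,dd^c\chi\wedge\Xi\\
&\le\int_{Z_{\beta_{|J'|}}}\big(1+C|u_j-v|\big)\,\Omega\wedge\Xi .
\end{aligned}
$$
The measure in the last integral has mass $I_{J'}$. Conditioning on $(F_i)_{i\in J'}$ and using Minkowski's integral inequality, we obtain
$$\|I_J\|_{L^q}\le(1+CK)\|I_{J'}\|_{L^q}.$$
Induction on $|J|$ ends the proof. $\square$

We now combine the two lemmas.

**Lemma 3.** *Suppose that a deterministic function $\rho\ge\|r\|$ satisfies, at every point of $Z_\beta$ and for all $j$ and $t>0$,*
$$\mathbb E|F_j|^2\le\lambda^2\rho^2,\qquad\mathbb P(|F_j|<t\rho)\le\lambda t^a,\qquad|v-\log(\eta^2+\rho^2)|\le2\log\gamma. \tag{7}$$

*i) If $1\le m\le D$, $0<\delta<1$ and $\eta\le\epsilon(\delta L^{-m})^{1/a}$, then with probability at least $1-\delta$,*
$$n_{\epsilon/2}(r(X))\le C\log^m(3\gamma/\delta)\,\mathcal V L^{D-m}.$$

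*ii) If $m=D+1$, then $r(X)\subseteq B_{\epsilon/2}$, except with probability at most $C(\eta/\epsilon)^a\log^D(3\gamma)\,\mathcal VL^D$.*

*Proof:* At a point where $\rho>0$, put $\xi_j=|F_j|/\rho$. Then
$$|u_j-\log(\eta^2+\rho^2)|\le2|\log\xi_j|,\qquad\mathbb P(|\log\xi_j|>t)\le\lambda^2e^{-2t}+\lambda e^{-at}.$$
At a point where $\rho=0$, we have $F_j=0$ almost surely. Hence Lemma 2 applies for every $q\ge1$, with $K=Cq+2\log\gamma$.

Each $\alpha_j$ is a multiple of $dF_j\wedge d\bar F_j$, so $\alpha_j\wedge\alpha_j=0$. Expanding (4) gives
$$n_{\epsilon/2}(r(X))\le C\sum_{|J|\le D}Y_J,\qquad Y_J=L^{D-|J|}\int_{Z_{\beta/2}}\varpi\,\alpha_J\wedge\omega^{D-|J|}. \tag{8}$$

Suppose first that $J$ omits an index $j$. Where $\rho=0$, we have $\varpi=0$. Elsewhere,
$$\varpi\le\min\big(1,(\eta/\epsilon)^2\xi_j^{-2}\big).$$
The right-hand side is independent of $\alpha_J$, and its expectation is
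$$\int_0^1\mathbb P\Big(\xi_j<\frac{\eta}{\epsilon\sqrt t}\Big)\,dt\le2\lambda(\eta/\epsilon)^a .$$
Fubini's theorem and Lemma 2 with $q=1$ yield
$$\mathbb E\sum_{J\ne\{1,\dots,m\}}Y_J\le C(\eta/\epsilon)^a\log^{m-1}(3\gamma)\,\mathcal VL^D. \tag{9}$$

If $m=D+1$, every term of (8) is of this kind. The integer $n_{\epsilon/2}(r(X))$ vanishes whenever the right-hand side of (8) is below one. Markov's inequality then proves ii).

If $m\le D$, there is one more term, with $J=\{1,\dots,m\}$. We use $\varpi\le1$, Lemma 2 with $q=\log(3/\delta)$, and Markov's inequality for the $q$th moment. This gives
$$Y_J\le C\log^m(3\gamma/\delta)\,\mathcal VL^{D-m}$$
except with probability $e^{-q}=\delta/3$. By (9) and the assumption on $\eta$, the sum of the other terms obeys the same bound except with probability $\delta/2$. This proves i). $\square$

*Proof of Theorem 2:* The sets in the statement increase with $\eta$, so we take $\eta=\epsilon\delta L^{-m}$. Draw $b$ uniformly from $[-1,1]^m$. Set $D=d$, $r=h\circ\cos$ and $F_j=f_j\circ\cos-b_j$. The $F_j$ are independent, with $|F_j|\le2$ and $\mathbb P(|F_j|<t)\le t$.

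Thus (7) holds with $\rho=a=\gamma=1$, $\lambda=2$ and the constant function $v=\log(1+\eta^2)$. Since $\mathcal V\le C$, Lemma 3 i) gives the result. $\square$

### 5.3 The Volume Associated with the Residual

We now take $D=d+k$ and split $z=(z',z'')$ into $d$ and $k$ variables. Define
$$r(z)=h(\cos z')-h(\tau(\cos z'')),\qquad v(z)=\log\big(\eta^2+\|R(\cos z',\tau(\cos z''))\|^2\big). \tag{10}$$
The function $r$ is controlled only on $Z_\beta$. In contrast, $v$ is defined for all $z'$ and grows at most linearly in $y'=\operatorname{Im}z'$. The next lemma exploits this difference.

**Lemma 4.** *For $0<\eta\le1/3$, the function $v$ in (10) satisfies $\mathcal V\le C\log^k(1/\eta)$.*

*Proof:* Let $\Delta=\log(1/\eta)>1$. For $0<t\le1$, consider the elongated tubes
$$Q_t=\{z:\ \|y'\|_\infty<t\Delta,\ \|y''\|_\infty<t\beta\}.$$
For fixed $z''$, the residual in (10) is a trigonometric polynomial in $z'$ of degree at most $p$. By (A1) and (A2), its norm is at most $2$ for real $z'$. The same bound holds for its Fourier coefficients, so its norm is at most $Ce^{p\|y'\|_1}$ everywhere. Consequently, the smooth psh function
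$$\phi=v+12\sum_{q=1}^D\sqrt{1+y_q^2}$$
satisfies $|\phi|\le C\Delta$ on $Q_1$. Moreover, $dd^c\phi\ge\Omega$ on $Z_\beta$, because $3(1+y_q^2)^{-3/2}\ge1$ for $|y_q|\le1$.

Split $\omega=\omega'+\omega''$ according to the two groups of variables. Put $\tilde\omega=\Delta^{-2}\omega'+\omega''$ and $t_i=1-i/(4D)$. For $1\le i\le D$, choose a cutoff $0\le\chi_i\le1$ that equals one on $Q_{t_i}$ and has compact support in $Q_{t_{i-1}}$. We take it to be a fixed smooth function of $(y'/\Delta,y''/\beta)$. Then $-C\tilde\omega\le dd^c\chi_i\le C\tilde\omega$, and Stokes' formula gives
$$
\begin{aligned}
\int_{Q_{t_i}}(dd^c\phi)^i\wedge\tilde\omega^{D-i}
&\le\int\phi\,dd^c\chi_i\wedge(dd^c\phi)^{i-1}\wedge\tilde\omega^{D-i}\\
&\le C\Delta\int_{Q_{t_{i-1}}}(dd^c\phi)^{i-1}\wedge\tilde\omega^{D-i+1}.
\end{aligned}
$$
We apply this for $i=D,\dots,1$. Since $Z_{3\beta/4}\subseteq Q_{3/4}$ and $Q_1$ has volume at most $C\Delta^d$, we find
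$$\mathcal V\le C\Delta^D\int_{Q_1}\tilde\omega^D\le C\Delta^{d+k}\,\Delta^{-2d}\,\Delta^d=C\Delta^k.\qquad\square$$

### 5.4 Conclusion of the Proof of Theorem 1

Take $r$ and $v$ as in (10), with $F_j=\ell_j\circ r$ and $\rho=\|r\|$. Assumptions (A2) and (A4) give (7). By (2) and (A3),
$$\mathcal M_{\rm post}(\eta)\subseteq\mathcal M+r(X). \tag{11}$$

For part i), suppose first that $\delta<\epsilon$. Then $\log^m(3\gamma/\delta)L^s\ge L^{m+s}\ge L^d$, and (3) suffices. It also suffices when $s=d$.

Otherwise, by monotonicity, take $\eta=\epsilon(\delta L^{-m})^{1/a}$. Since $\delta\ge\epsilon$, we have $\log(1/\eta)\le CL$, and Lemma 4 gives $\mathcal V\le CL^k$. By (3), (11) and Lemma 3 i), with probability at least $1-\delta$,
$$
\begin{aligned}
n_\epsilon(\mathcal M_{\rm post}(\eta))&\le n_{\epsilon/2}(\mathcal M)+n_{\epsilon/2}(r(X))\\
&\le CL^k+C\log^m(3\gamma/\delta)L^{d+2k-m}.
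\end{aligned}
$$
As $k\le d+2k-m$, this proves i).

For part ii), we keep only $d+k+1$ sensors, which can only enlarge the posterior. The claim follows from (11), Lemma 3 ii), Lemma 4 and $L\le\log(1/\eta)$. $\square$

## 6. Proof of Theorem 3

In this section the constants depend only on $d$. Each example has a posterior containing many separated parameters. A small block of the state turns these parameters into linearly independent directions.

### 6.1 A Block of Monomials

Let $N$ be a large integer. Set $c_0=1/(16d)$ and $M=C_0N$, where the integer $C_0\ge1$ is fixed in Appendix A.2. Define
$$\mu(\theta)=\big(c_0^{|\nu|}\theta^\nu\big)_{\nu\in\{0,\dots,M\}^d}.$$
Its coordinates satisfy $\mu_0=1$ and $\mu_\nu=c_0\theta_q\mu_{\nu-e_q}$, where $q$ is the first index with $\nu_q>0$. This system has the form $(I-B_0(\theta))\mu=e_0$.

Each row of $B_0$ has at most one nonzero entry, and each column has at most $d$. Since $|\theta_q|<2$ on $E_1^d$, we get $\|B_0\|\le2c_0\sqrt d\le1/8$ there. Thus $c_0\mu$ solves an elementary equation. By the resolvent identity, $\mu$ is bounded and Lipschitz on the cube, uniformly in $N$.

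We call points *separated* if their pairwise $\ell_\infty$ distances are at least $1/N$. The following lemma is proved in Appendix A.2.

**Lemma 5.** *Let $\theta^1,\dots,\theta^n\in[-1,1]^d$ be separated. Every subspace of dimension at most $n/2$ is at distance at least $e^{-CN}$ from some $\mu(\theta^i)$.*

Each state below has a block $\sigma'\mu(\theta)$ with $\sigma'\ge e^{-CN}$. We choose $N=\lfloor cL\rfloor$ with $c$ sufficiently small. Projecting onto this block and applying Lemma 5, we obtain
$$X\text{ contains }n\text{ separated points}\quad\Longrightarrow\quad n_\epsilon(h(X))\ge n/2. \tag{12}$$

### 6.2 Random Sensors

If $k=d$ or $m=d+k$, then $s=k$. In this case we take $h=c_0\mu$ and apply (12) to a grid in $\Theta$. If $k<d$ and $m<2k$, it is enough to treat $2k$ sensors, since removing sensors enlarges the posterior. We may therefore assume that $2k\le m<d+k$.

Let $T_N$ be the Chebyshev polynomial of degree $N$. Write $\theta'=(\theta_1,\dots,\theta_k)$, and define $\Psi(\theta)\in\mathbb R^{m-k}$ by
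$$\Psi_j(\theta)=\theta_d\,T_N(\theta_j)\quad(j\le k),\qquad\Psi_j(\theta)=\theta_j\quad(k<j\le m-k).$$
Note that $\Psi$ vanishes on $\Theta$. We take
$$h(\theta)=c_0\big(\theta',\ \sigma\Psi(\theta),\ e^{-N}\mu(\theta',0),\ \sigma e^{-N}\mu(\theta)\big). \tag{13}$$

We first check that (13) solves an elementary equation. For $j\le k$, we can write $T_N(\theta_j)=\langle g_j,\mu(\theta',0)\rangle$ with $\|g_j\|\le e^{CN}$. Choose $\sigma=e^{-C'N}\le1/2$ so that $\sigma e^N\|g_j\|\le c_0$.

The coordinate $c_0\sigma\Psi_j$ is then $\theta_d$ times a linear functional of the third block, of norm at most $c_0$. These $k$ relations contribute at most $2c_0\sqrt k\le1/8$ to $\|B\|$. The two monomial blocks lie on the diagonal and together contribute at most $1/8$. The remaining coordinates are affine in $\theta$ and go into the source term. Hence, on $E_1^d$, we have $\|B\|\le1/4$ and $\|h\|\le\frac43c_0\sqrt{4d+2}\le1$.

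Next, write the Gaussian sensor matrix as $G=[G_1\ G_2]$, where the $m\times m$ matrix $G_1$ acts on the first two blocks. The matrix $G_2$ has $2(M+1)^d$ columns. For large $N$, with probability at least $0.99$, the matrix $G_1$ is invertible and $\|G_1^{-1}G_2\|\le e^{N/2}$. We work on this event.

Let $\theta$ lie in the cube with $\theta'\in[-\frac12,\frac12]^k$, and let $t\in[-1,1]^k$. The point $\tilde\theta=(\theta'-\sigma t,0)$ belongs to $\Theta$. The last two blocks of $h(\theta)-h(\tilde\theta)$ have norm at most $C\sigma e^{-N}$. Therefore
$$(c_0\sigma)^{-1}G_1^{-1}G\big(h(\theta)-h(\tilde\theta)\big)=(t,\Psi(\theta))+O(e^{-N/2}), \tag{14}$$
uniformly in $t$ and $\theta$.

Consider the intervals $[\cos((i+1)\pi/N),\cos(i\pi/N)]$, with $i$ even, that lie in $[-\frac12,\frac12]$. There are at least $cN$ of them, and their mutual distances are at least $1/N$. On each, $T_N$ goes from $-1$ to $1$. We make the following choices:

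- for each $j\le k$, we choose one such interval as the range of $\theta_j$;
- for each $j>m-k$, we fix $\theta_j\in[\frac12,1]\cap N^{-1}\mathbb Z$. This includes $j=d$.

The coordinates of $t$ and the remaining $\theta_j$ range over $[-1,1]$. This defines an $m$-dimensional box. Each component of $(t,\Psi)$ is at most $-1/2$ on the lower face of its own variable and at least $1/2$ on the upper face. For large $N$, the Poincaré–Miranda theorem gives a zero of (14) in the box. At this zero, $h(\theta)\in\mathcal M_{\rm post}(0)$.

Different choices give separated parameters $\theta$. Their number is at least $cN^kN^{d-m+k}=cN^s$. Part i) now follows from (12).

For part iii), we take
$$h(\theta)=c_0e^{-N}\big(T_N(\theta_1),\dots,T_N(\theta_d),\ e^{-N}\mu(\theta)\big).$$
This map satisfies (A1), since $|T_N|\le e^N$ on $E_1$. Let the target be a point at which every $T_N(\theta_j)$ vanishes. As in (14), with probability at least $0.99$, the equations given by $d$ Gaussian sensors reduce to
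$$T_N(\theta_j)+O(e^{-N/2})=0,\qquad j=1,\dots,d.$$
They have a solution in every product of the above intervals. This gives $cN^d$ separated points, and (12) applies.

### 6.3 Arbitrary Sensors

We use Gromov's Gaussian waist theorem [18]; see [19] for a complete proof. Let $\mathsf g_d$ be the standard Gaussian measure on $\mathbb R^d$. The theorem states that every continuous map $\mathbb R^d\to\mathbb R^m$, with $1\le m\le d$, has a level set whose Euclidean $t$-neighborhood has $\mathsf g_d$-measure at least $\mathsf g_m(\{|x|\le t\})$, for every $t>0$.

Take $h=c_0\mu$. The coordinatewise map $x\mapsto\operatorname{erf}(x/\sqrt2)$ is $1$-Lipschitz and sends $\mathsf g_d$ to the uniform law on the cube. We compose it with the given continuous map and apply the waist theorem. This yields a level set $X$ in the cube whose $1/N$-neighborhood has volume at least $cN^{-m}$.

The cubes of side $4/N$ centered at a maximal separated subset of $X$ cover this neighborhood. That subset therefore has at least $cN^{d-m}$ points, and (12) proves part ii). $\square$

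## 7. Conclusions

We have determined how the worst-case posterior dimension of [1] grows with the accuracy, when the prior is an equation satisfying (A1)–(A2), the target is analytic, and the sensors are Gaussian. For $m\le d+k$, the exponent is $\min(d,d+2k-m)$. With one further sensor and small noise, the widths of the posterior are close to those of the unknown manifold. The constants involve only the number of parameters and the analyticity and stability bounds.

We leave two questions open. The first is whether sensors designed for a given equation can improve the exponent when $k\ge1$. The second is whether one random array can serve all targets at once with the same exponent.

## Appendix A. Technical Details

### A.1 Proof of Inequality (5)

We use the mean value inequality on minimal submanifolds [20, Chapter 1] in the following form. If $Y$ is a closed $D$-dimensional complex submanifold of the open unit ball, with $0\in Y$, then every holomorphic function $g$ on $Y$ satisfies
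$$|g(0)|^2\le\frac{D!}{\pi^D}\int_Y|g|^2\,d\mathrm{vol}. \tag{15}$$
This applies because $Y$ is minimal and $|g|^2$ is subharmonic on it.

Fix $z_0=x_0+iy_0\in Z_{\beta/4}$. Since $\Lambda^{-1/2}<\beta/4$, the closed ball of radius $\Lambda^{-1/2}$ about $z_0$ embeds in $Z_{\beta/2}$. On this ball, define
$$f_j=F_j/\eta,\qquad a_j=f_j(z_0),\qquad\zeta_j=\frac{f_j-a_j}{1+\bar a_jf_j},\qquad\Phi=\big(\sqrt\Lambda(z-z_0),\zeta_1,\dots,\zeta_m\big).$$
A direct calculation gives
$$1+|\zeta_j|^2=\frac{(1+|a_j|^2)(1+|f_j|^2)}{|1+\bar a_jf_j|^2}. \tag{16}$$

Let $U$ be the open set on which all denominators are nonzero and $|\Phi|<1$. By (16), $|\zeta_j|$ tends to infinity when its denominator tends to zero. Hence $\Phi$ is a proper holomorphic embedding of $U$ into the unit ball of $\mathbb C^{D+m}$, with $\Phi(z_0)=0$.

By (16) again, we have on $U$
$$\alpha_j=dd^c\log(1+|\zeta_j|^2)=(1+|\zeta_j|^2)^{-2}dd^c|\zeta_j|^2\ge\tfrac14dd^c|\zeta_j|^2 .$$
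The volume form of $Y=\Phi(U)$ therefore pulls back to
$$\frac1{D!}\Big(\Lambda\omega+\sum_jdd^c|\zeta_j|^2\Big)^D\le\frac{4^D}{D!}\,dV .$$

Finally, consider the holomorphic function
$$\psi=\exp\big(-\tfrac12\Lambda|y_0|^2+i\Lambda\,y_0\cdot(z-z_0)\big)\prod_j\frac{(1+|a_j|^2)^{1/2}}{1+\bar a_jf_j}$$
on $U$. Expanding $|y|^2$ about $y_0$ and using (16), we obtain
$$w=|\psi|^2e^{-\Lambda|y-y_0|^2}\prod_j(1+|\zeta_j|^2)^{-1}\ge|\psi|^2e^{-|\Phi|^2}\ge e^{-1}|\psi|^2 .$$
Also $w(z_0)=|\psi(z_0)|^2$. Applying (15) to $(g\psi)\circ\Phi^{-1}$ proves (5), with $C_1=e(4/\pi)^D$. $\square$

### A.2 Proof of Lemma 5

The normalized Fejér kernel is
$$\mathcal F(x)=\Big(\frac{\sin(Mx/2)}{M\sin(x/2)}\Big)^2=\sum_{j=0}^{M-1}\pi_j\cos jx,\qquad\pi_j\ge0,\quad\sum_j\pi_j=1 .$$
For $t\in[-1,1]$, let $\varphi(t)=(\sqrt{\pi_j}\,T_j(t/2))_{j<M}$. Write $t=2\cos x$ and $t'=2\cos x'$, with $x,x'\in[\pi/3,2\pi/3]$. Then
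$$\langle\varphi(t),\varphi(t')\rangle=\tfrac12\big(\mathcal F(x-x')+\mathcal F(x+x')\big).$$
We have $|x-x'|\ge|t-t'|/2$ and $\sin((x+x')/2)\ge|\sin((x-x')/2)|$. It follows that
$$\|\varphi(t)\|^2\ge\tfrac12,\qquad0\le\langle\varphi(t),\varphi(t')\rangle\le\min\Big(1,\frac{4\pi^2}{M^2|t-t'|^2}\Big).$$

Set $W(\theta)=\varphi(\theta_1)\otimes\dots\otimes\varphi(\theta_d)$. The Gram matrix of the vectors $W(\theta^i)$ has diagonal entries at least $2^{-d}$. For fixed $i$, each cube $\theta^i+N^{-1}(\nu+[-\frac12,\frac12)^d)$, with $\nu\in\mathbb Z^d$, contains at most one of the points. In that cube, $|\theta_q-\theta^i_q|\ge|\nu_q|/(2N)$. The off-diagonal entries of a row therefore sum to at most
$$\Big(1+\sum_{l\ne0}\frac{16\pi^2N^2}{M^2l^2}\Big)^d-1 .$$
We choose $C_0=M/N$ so that this quantity is at most $2^{-d-1}$. Every eigenvalue of the Gram matrix is then at least $2^{-d-1}$.

By the Eckart–Young theorem, any subspace $S'$ of dimension at most $n/2$ satisfies
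$$\sum_i\operatorname{dist}(W(\theta^i),S')^2\ge2^{-d-2}n .$$
The coefficients of $T_j$ are bounded by $3^j$, so $W=P\mu$ for a linear map $P$ with $\|P\|\le e^{CN}$. Given a subspace $S$ of dimension at most $n/2$, we take $S'=PS$. For some $i$, this gives
$$\operatorname{dist}(\mu(\theta^i),S)\ge2^{-(d+2)/2}\|P\|^{-1}\ge e^{-CN}.\qquad\square$$
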